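# The power of bootstrap goodness-of-fit tests for moment-fitted Lévy models against heavy-tailed alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leucht and Neumann proposed a bootstrap test for the normal inverse Gaussian model, based on the empirical characteristic function and on moment estimators, and showed it to be consistent against alternatives with a finite fourth moment. We ask what happens without this moment. The test is consistent against every alternative in the domain of attraction of the normal law. Among alternatives with a finite mean and a nonnegative characteristic function, this condition is also necessary for consistency at all levels. For very heavy tails consistency returns: at any level up to 0.1, the test is consistent against a Student law with $\alpha$ degrees of freedom, or a symmetric stable law of index $\alpha<2$, if and only if $\alpha\notin[1/2,2)$. We also treat a class of subordinator models fitted by three moments, including the Pearson type III family. There the power tends to zero against all laws with balanced regularly varying tails whose index lies strictly between the Blumenthal–Getoor index of the model and one.

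*AMS subject classifications:* primary 62F40, 62G10; secondary 60E07, 60G51.

*Keywords:* Bootstrap; Consistency; Empirical characteristic function; Heavy tails; Method of moments.

## 1. Introduction

A goodness-of-fit test built on a metric between distributions is expected to detect any fixed alternative. If the critical value comes from a model-based bootstrap, the usual argument has two parts. The statistic grows linearly in the sample size, and the critical value does not, because the estimated parameter converges. Such convergence is often assumed; see for example [1]. Leucht and Neumann [2, Proposition 3.3] derive it from a finite fourth moment, for a test of the normal inverse Gaussian (NIG) model which compares the empirical characteristic function with a method-of-moments fit. However, the NIG model is meant for asset returns, where tail indices below four are commonly reported [3] and stable laws are a classical competitor [4]. It is natural to ask whether the test detects these alternatives.

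The closest earlier result that we know of is due to Csörgő [5]. He proved that the characteristic function test of normality with estimated mean and covariance is consistent against all alternatives, whether or not they have moments. For a related normality test, Henze, Jiménez-Gamero and Meintanis [6] conjectured the same and pointed to the difficulty of heavy tails. Those tests are affine invariant, so their critical values do not depend on the data. With shape parameters, a divergent estimator can lead the bootstrap into a part of the model where estimation by moments fails, and the critical value may then grow as fast as the statistic.

We show that this happens, and that the outcome is not monotone in the weight of the tails. For the NIG test, the fourth moment can be replaced by attraction to the normal law, a condition which is exact in a large class of symmetric laws. At the usual levels the test is inconsistent against symmetric stable laws of index in $[1/2,2)$, but it is consistent again for indices below $1/2$. In simpler models fitted by three moments the power can even tend to zero, on an interval of tail indices determined by the small jumps of the null model.

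Random bootstrap limits under infinite variance go back to Athreya [7], and attraction to the normal law was identified as a necessary condition by Giné and Zinn [8]. Both papers concern Efron's bootstrap of the mean. We use the familiar Poisson representation of limits of power sums; see [9], and [10] for sample skewness and kurtosis. Our main step is to apply it twice, to the tails of the data and then to the jumps of the fitted Lévy process. The loss of power found here differs from that in [11], which comes from pairing a resampling scheme with the wrong bootstrap statistic.

Section 2 describes the tests and treats models fitted by three moments. Section 3 deals with the NIG test. The proofs are collected in Section 4.

## 2. Bootstrap tests for models fitted by three moments

The following assumption is in force throughout the paper.

**(A1)** (i) $X,X_1,X_2,\dots$ are independent real random variables with a common nondegenerate law $F$ and characteristic function $c$.

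(ii) The weight function $w$ is measurable, positive almost everywhere, and $\int w(t)\,dt=1$.

We write $\|f\|^2=\int|f(t)|^2w(t)\,dt$, $e_a(t)=e^{iat}$ and $G(x)=P(|X|>x)$. Let $\widehat c_n$ be the characteristic function and $k_1,\dots,k_4$ the first four cumulants of the empirical distribution of $X_1,\dots,X_n$. The method of moments assigns to these cumulants a law of the model, called the *fit*, with characteristic function $f_n$. If $k_2=0$, the fit is the point mass at $k_1$. The test statistic is

$$T_n=n\|\widehat c_n-f_n\|^2 .$$

A bootstrap sample of size $n$ is drawn from the fit. Quantities computed from it carry a star, and $P^*$ is the conditional probability given the data. In particular $T_n^*=n\|\widehat c_n^*-f_n^*\|^2$. For a level $\gamma\in(0,1)$, the critical value and the power are

$$t_\gamma^*=\inf\{t:P^*(T_n^*\le t)\ge1-\gamma\},\qquad \Pi_n(\gamma)=P(T_n>t_\gamma^*).$$

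The test is *consistent* against $F$ if $\Pi_n(\gamma)\to1$. The normalization of $w$ does not affect it.

The models of this section are generated by a single Lévy process.

**(A2)** (i) $(Y_\tau)_{\tau\ge0}$ is a subordinator without drift. Its Lévy measure $\nu$ is infinite and absolutely continuous, and $\nu_j=\int x^j\nu(dx)<\infty$ for all $j\ge1$.

(ii) With $Ee^{iuY_\tau}=e^{-\tau\psi(u)}$, there is a $\beta\in[0,1)$ such that $|\psi(u)|$ and $\operatorname{Re}\psi(u)$ are both $u^{\beta+o(1)}$ as $u\to\infty$.

The number $\beta$ is the Blumenthal–Getoor index [12]. The model consists of the laws of $\mu+\ell Y_\tau$, with $\mu\in\mathbb R$, $\ell\ne0$ and $\tau>0$, together with the normal laws. Matching three moments gives

$$\ell=\frac{\nu_2k_3}{\nu_3k_2},\qquad \tau=\frac{k_2}{\nu_2\ell^2},\qquad \mu=k_1-\nu_1\ell\tau \tag{2.1}$$

if $k_3\neq0$, and the fit $\mathcal N(k_1,k_2)$ if $k_3=0$. Examples are the Pearson type III family ($\beta=0$), the shifted inverse Gaussian family ($\beta=1/2$), and the shifted one-sided tempered stable families with fixed index $\beta\in(0,1)$.

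Several results concern alternatives of the following type.

**(A3)** $G$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and $P(X>x)/G(x)\to p\in[0,1]$ as $x\to\infty$.

**Theorem 2.1.** *Assume* (A1) *and* (A2), *and let $\gamma\in(0,1)$.*

(i) *If $xG(x)\to0$ and $F$ is not a weak limit of laws of the model, then $\Pi_n(\gamma)\to1$.*

(ii) *If* (A3) *holds with $\beta<\alpha<1$, then $\Pi_n(\gamma)\to0$.*

(iii) *If* (A3) *holds with $\alpha<\beta$, then $\Pi_n(\gamma)\to1$.*

**Remark 1.** In case (ii) the fit is close to a point mass far from the bulk of the data, so that $T_n/n\to1+\|c\|^2$ in probability. The bootstrap fit is close to another point mass, far from the first, so that $T_n^*/n\to2$. The hypothesis is accepted because $\|c\|<1$. The fit to the data is very poor, but the model fits its own samples worse still.

## 3. The goodness-of-fit test for the NIG model

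### 3.1. Consistency without fourth moments

The NIG characteristic functions are

$$\exp\Big\{i\mu t+\big(1-\sqrt{1+\sigma^2\kappa t^2-2i\vartheta\kappa t}\,\big)/\kappa\Big\},\qquad \mu,\vartheta\in\mathbb R,\quad \kappa,\sigma>0 .$$

As in [2], we add the shifted inverse Gaussian laws obtained for $\sigma=0$ and the laws $\mathcal N(\mu+\vartheta,\sigma^2)$ obtained for $\kappa=0$. The enlarged model is denoted by $\mathcal M$. With $g_1=k_3/k_2^{3/2}$ and $g_2=k_4/k_2^2$, the four moment equations have the solution

$$\widehat\kappa=\frac{g_2}3-\frac{4g_1^2}9,\qquad \widehat\vartheta=\frac{k_3}{3k_2\widehat\kappa},\qquad \widehat\sigma^2=k_2\Big(1-\frac{g_1^2}{9\widehat\kappa}\Big),\qquad \widehat\mu=k_1-\widehat\vartheta. \tag{3.1}$$

Following [2], a negative value of $\widehat\kappa$ or $\widehat\sigma^2$ is replaced by zero. If $\widehat\kappa=0$, where (3.1) is undefined, we take $\mathcal N(k_1,k_2)$. Thus the fit is normal if $g_2/g_1^2\le4/3$, shifted inverse Gaussian if $4/3<g_2/g_1^2\le5/3$, and a proper NIG law if $g_2/g_1^2>5/3$. In this section $\Pi_n(\gamma)$ refers to this fit.

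Put $H(x)=E\min(X^2,x^2)$. Recall that $F$ lies in the domain of attraction of the normal law, written $F\in\mathrm{DAN}$, if and only if $x^2G(x)/H(x)\to0$. This class contains all laws with a finite variance.

**Theorem 3.1.** *Assume* (A1) *and $F\notin\mathcal M$.*

(i) *If $F\in\mathrm{DAN}$, then $\Pi_n(\gamma)\to1$ for every $\gamma\in(0,1)$.*

(ii) *Let $X$ have a finite mean, be symmetric about it, and satisfy $\|c-e_{EX}\|<1$. If $F\notin\mathrm{DAN}$, then $\liminf_n\Pi_n(\gamma)<1$ for all sufficiently small $\gamma>0$.*

The inequality in (ii) holds for every weight if $X-EX$ has a nonnegative characteristic function, as scale mixtures of normal laws do. For such alternatives, consistency at all levels is therefore equivalent to $F\in\mathrm{DAN}$.

### 3.2. Regularly varying tails

Under (A3) we can describe the limiting power. Let $S_j$, $j=2,3,4$, be the sum of the $j$th powers of the points of a Poisson process with intensity

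$$\Lambda(dx)=\alpha|x|^{-\alpha-1}\{pI(x>0)+(1-p)I(x<0)\}\,dx.$$

Put $R=S_2S_4/S_3^2$ and, if $R>4/3$,

$$N=\frac{9S_2^3}{3S_2S_4-4S_3^2},\qquad r=\operatorname{sgn}(S_3)\min\{1,(3R-4)^{-1/2}\}. \tag{3.2}$$

For $\rho\in[-1,1]$, let $Y^\rho$ be the Lévy process with $Ee^{iuY^\rho_\tau}=e^{-\tau\psi_\rho(u)}$, where

$$\psi_\rho(u)=\sqrt{1-2i\rho u+(1-\rho^2)u^2}-1 .$$

It is an NIG process if $|\rho|<1$, and $Y^1$ is an inverse Gaussian subordinator. Let $R^*$ be formed like $R$, but from the jumps of $Y^\rho$ during $[0,s]$, and set

$$\pi_0(s,\rho)=P(R^*<4/3),\qquad \pi_1(s,\rho)=P(4/3<R^*<5/3).$$

Finally, for $i=0,1$, let $W_i=\pi_i(N,r)$ if $R>4/3$ and $W_i=0$ otherwise. We consider the assertion

$$P(W_i<\gamma)\le\liminf_{n\to\infty}\Pi_n(\gamma)\le\limsup_{n\to\infty}\Pi_n(\gamma)\le P(W_i\le\gamma). \tag{3.3}$$

It determines the limiting power for all but countably many $\gamma$, in terms of $\alpha$ and $p$ alone.

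**Theorem 3.2.** *Assume* (A1) *and* (A3), *and let $\gamma\in(0,1)$.*

(i) *Let $1<\alpha<2$. If $\|c-e_{EX}\|<1$, then* (3.3) *holds with $i=0$. If $\|c-e_{EX}\|>1$, then $\Pi_n(\gamma)\to1$.*

(ii) *If $1/2<\alpha<1$, then* (3.3) *holds with $i=1$.*

(iii) *If $\alpha<1/2$, then $\Pi_n(\gamma)\to1$.*

The next result shows that consistency fails at the levels used in practice.

**Proposition 3.1.** *Assume* (A1) *and* (A3). *Then $\limsup_n\Pi_n(\gamma)<1$ in each of the following cases:*

(i) *$1<\alpha<2$, $0<p<1$, $\|c-e_{EX}\|<1$ and $\gamma\le0.1$;*

(ii) *$1/2<\alpha<1$ and $\gamma<1/2$;*

(iii) *$\alpha\in\{1/2,1\}$, $X$ is symmetric, $x^\alpha G(x)$ has a finite positive limit, and $\gamma<1/2$.*

The test is invariant under shifts of the data. Centred Student and symmetric stable laws have positive characteristic functions and, apart from the normal law, tails asymptotic to a power. Student laws with at least two degrees of freedom belong to $\mathrm{DAN}\setminus\mathcal M$. Hence we obtain a complete answer for these two families.

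**Corollary 3.1.** *Assume* (A1) *and $\gamma\le0.1$. Let $F$ be a Student law with $\alpha>0$ degrees of freedom or a symmetric stable law of index $\alpha<2$, with arbitrary location and scale. Then the NIG test is consistent against $F$ if and only if $\alpha\notin[1/2,2)$.*

**Remark 2.** The limiting power can be arbitrarily small. Since $\pi_0>0$ by Lemma 4.5 below, $P(W_0\le\gamma)\to P(R\le4/3)$ as $\gamma\downarrow0$. The moduli of the Poisson points can be written as $\Gamma_j^{-1/\alpha}$, with $\Gamma_j$ the arrival times of a unit-rate Poisson process. As $\alpha\uparrow2$, almost surely $S_2\to\infty$, $S_3$ stays bounded and $S_4$ has a positive limit. Hence $P(R\le4/3)\to0$.

**Remark 3.** The failure is caused by the critical value. Suppose one rejects when $T_n>\min(t^*_\gamma,\sqrt n)$. Under the conditions of [2, Proposition 3.1], $T_n$ is bounded in probability, so the limiting rejection probability at each fixed NIG law is unchanged. On the other hand, $\sqrt{T_n/n}\ge\|c-f_n\|-o_P(1)$. The modified test is therefore consistent against every law outside the weak closure of the model.

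**Remark 4.** The results concern the statistic and the truncation rule of [2]. We make no claim about tests which standardize the data or use other estimators, such as those in [13]. We also leave open the case $\|c-e_{EX}\|=1$ in Theorem 3.2(i), and the indices $1/2$ and $1$ beyond Proposition 3.1(iii).

## 4. Proofs

### 4.1. Preliminaries

Since $F$ is nondegenerate, $0<\|c\|<1$ and $\|c-e_a\|>0$ for all $a$. By the Riemann–Lebesgue lemma,

$$\|c-e_a\|^2\to1+\|c\|^2\quad(|a|\to\infty),\qquad \|e_a-e_b\|^2\to2\quad(|a-b|\to\infty). \tag{4.1}$$

If characteristic functions converge to $c$ in $\|\cdot\|$, a subsequence converges almost everywhere, and the corresponding laws converge weakly to $F$. So if $F$ is outside the weak closure of the model, $c$ has positive distance from it. Put

$$D_n=\|c-f_n\|,\qquad D_n^*=\|f_n-f_n^*\|.$$

**Lemma 4.1.** *For every $\epsilon>0$,*

$$P\big(T_n\le t_\gamma^*,\ P^*(D_n^*>D_n-\epsilon)\le\gamma-\epsilon\big)\to0,$$

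$$P\big(T_n> t_\gamma^*,\ P^*(D_n^*>D_n+\epsilon)\ge\gamma+\epsilon\big)\to0 .$$

**Proof.** The triangle inequality gives $E(\sqrt{T_n/n}-D_n)^2\le E\|\widehat c_n-c\|^2\le1/n$, and likewise $E^*(\sqrt{T_n^*/n}-D_n^*)^2\le1/n$. By Chebyshev's inequality, for large $n$ the first condition on $P^*$ implies $\sqrt{t_\gamma^*/n}\le D_n-\epsilon/2$, and the second implies $\sqrt{t_\gamma^*/n}\ge D_n+\epsilon/2$. Both events are then contained in $\{|\sqrt{T_n/n}-D_n|\ge\epsilon/2\}$. □

Both $D_n$ and the conditional law of $D_n^*$ are functions of $n$ and $k_1,\dots,k_4$. By the subsequence criterion for convergence in probability, or by Skorohod's representation theorem, we may therefore work with deterministic sequences of cumulants. The same applies within the bootstrap. Limits and order symbols for starred quantities refer to $P^*$-probability along such a sequence. All lemmas remain valid along subsequences.

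**Lemma 4.2.** *Let $Z_{n1},\dots,Z_{nn}$ be i.i.d. for each $n$, with sample cumulants $k_j$. Suppose that $\sum_iZ_{ni}$ converges in law to the value $S_1$ at time one of a Lévy process with no Gaussian part and an infinite, absolutely continuous Lévy measure. For $j=2,3,4$, let $S_j$ be the sum of the $j$th powers of its jumps during $[0,1]$. Then $n(k_1,\dots,k_4)\xrightarrow{d}S=(S_1,\dots,S_4)$, and $S$ has a Lebesgue density.*

**Proof.** We use the classical criterion for convergence of row sums [14, Chapter 15]. It states that $nP(Z_{n1}\in\cdot)$ converges weakly to the Lévy measure on $\{|x|>\epsilon\}$, and that $nE[Z_{n1}^j;|Z_{n1}|\le\epsilon]$, $j=1,2$, converge to the corresponding truncated characteristics. The limit for $j=2$ vanishes as $\epsilon\downarrow0$, because there is no Gaussian part.

Thus the terms of modulus greater than $\epsilon$ converge, as a point process, to the jumps of modulus greater than $\epsilon$. As $n\to\infty$ and then $\epsilon\downarrow0$, the other terms contribute only their mean to $\sum_iZ_{ni}$, and nothing to the higher power sums. Hence $(\sum_iZ_{ni}^j)_{j\le4}\xrightarrow{d}S$. Each $k_j$ differs from the $j$th sample moment by products of at least two sample moments, which are $O_P(n^{-2})$. This proves the convergence.

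With probability tending to one as $\epsilon\downarrow0$, at least four jumps have modulus greater than $\epsilon$. Given their number, these jumps are i.i.d. with a density and independent of the smaller ones. The map sending four of them to their first four power sums has a Vandermonde Jacobian, which is nonzero almost everywhere. So $S$ has a density. □

We shall apply this lemma in the form

$$n(k_1-a_n)/q_n\to S_1,\qquad nk_j/q_n^j\to S_j\quad(j=2,3,4). \tag{4.2}$$

Since $S$ has a density, we may assume that it avoids the zeros of any given nonzero polynomial.

Under (A3), choose $q_n=n^{1/\alpha+o(1)}$ with $nG(q_n)\to1$. Put $a_n=EX$ if $\alpha>1$, and $a_n=0$ if $\alpha<1$ or if $\alpha=1$ and $X$ is symmetric about zero. Then $\sum_i(X_i-a_n)/q_n$ has a stable limit with Lévy measure $\Lambda$, so (4.2) holds in law.

We also need an elementary estimate. Consider Lévy processes whose cumulants up to order eight at time one are bounded. At a time $\tau=O(1)$ their first eight moments are $O(\tau)$. By Chebyshev's inequality, for $n$ independent copies,

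$$\text{each of the first four sample cumulants has error }O_P(\sqrt{\tau/n}). \tag{4.3}$$

### 4.2. Three moments

**Proof of Theorem 2.1.** (i) We have $H(n)=\int_0^n2xG(x)\,dx=o(n)$. Thus $nE\min(X^2/n^2,1)\to0$, and $k_2/n\to0$ in probability. By Lemma 4.1 it suffices to show that $D_n^*\to0$ for deterministic sequences with $0<k_2=o(n)$. Note that $k_1^*-k_1=O_P(\sqrt{k_2/n})$. Since $k_3^2\le nk_2^3$, the sequence $n\tau$ is bounded away from zero. We put $\tau=\infty$ for a normal fit and pass to a subsequence along which $\tau$, $n\tau$ and $k_2$ converge in $[0,\infty]$.

Suppose that $\tau$ is bounded. Then $\ell^*/\ell-1$ and $\tau^*/\tau-1$ are $O_P((n\tau)^{-1/2})$. This follows from (4.3) if $n\tau\to\infty$, and otherwise from Lemma 4.2 applied to $(X_i^*-\mu)/\ell$. Realize both fits by means of the same process $Y$. Their $L_1$-distance is then at most

$$|k_1^*-k_1|+2\nu_1\big(|\ell^*-\ell|\tau^*+|\ell||\tau^*-\tau|\big)=O_P(\sqrt{k_2/n}),$$

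and $D_n^*\to0$ by dominated convergence.

Suppose that $\tau\to\infty$. All standardized moments of the fit converge to the normal ones, so $k_2^*/k_2\to1$ and $\tau^*\to\infty$. If $k_2$ is bounded, the two fits have the same normal limit after a shift by $k_1$. If $k_2\to\infty$, we use $\operatorname{Re}\psi(u)\ge c_0\min(u^2,1)$, which holds for some $c_0>0$ because $\nu$ is absolutely continuous. It shows that $\|f_n\|$ and $\|f_n^*\|$ tend to zero.

(ii), (iii) Consider any sequence satisfying (4.2) with $q_n=n^{1/\alpha+o(1)}$. For almost every $S$, formula (2.1) shows that $\ell/q_n$, $n\tau$ and $n(\mu-a_n)/q_n$ have finite nonzero limits. For $t\ne0$, both $\tau|\psi(\ell t)|$ and $\tau\operatorname{Re}\psi(\ell t)$ are $n^{\beta/\alpha-1+o(1)}$. Therefore

$$\begin{aligned}&\|f_n-e_\mu\|\to0\ \text{ and }\ |\mu-a_n|\to\infty&&\text{if }\beta<\alpha<1,\\ &\|f_n\|\to0&&\text{if }\alpha<\beta.\end{aligned} \tag{4.4}$$

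This applies to the data, with $a_n=0$. Since $n\tau$ has a finite positive limit, Lemma 4.2 shows that it also applies to the bootstrap sample, with $(\mu,|\ell|)$ in place of $(a_n,q_n)$.

In case (ii), (4.1) and (4.4) give $D_n^2\to1+\|c\|^2<2$ and $D_n^{*2}\to2$. In case (iii), $D_n\to\|c\|>0$ and $D_n^*\to0$. Lemma 4.1 completes the proof. □

### 4.3. The NIG test

Put $\kappa=\max(\widehat\kappa,0)$. By (3.1), the fit has mean $k_1$ and a variance $v\ge k_2$, with

$$v=k_2\Big(1+\frac{g_1^2}{9|\widehat\kappa|}\Big)\quad(\widehat\kappa<0),\qquad v=k_2\max\Big(1,\frac{g_1^2}{9\widehat\kappa}\Big)\quad(\widehat\kappa>0). \tag{4.5}$$

If $\kappa>0$, it is the law of $\mu+\ell Y^\rho_\tau$, where

$$\tau=\frac1\kappa,\quad \ell=\sqrt{v\kappa},\quad \rho\ell=\frac{k_3}{3k_2},\quad \rho^2=\min\Big(1,\frac{g_1^2}{9\kappa}\Big),\quad \mu=k_1-\rho\ell\tau. \tag{4.6}$$

For a normal fit we put $\rho=0$. Each $Y^\rho$ has no Gaussian part and an infinite, absolutely continuous Lévy measure with unbounded support. The cumulants of $Y_1^\rho$ are polynomials in $\rho$, the first four being $\rho,\,1,\,3\rho,\,3+12\rho^2$. In particular, the fit has skewness $3\rho\sqrt\kappa$, of modulus at most $|g_1|$.

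There is a $c_0\in(0,1/2)$ such that, for all $u$ and $\rho$,

$$|\psi_\rho(u)|\le\sqrt{2|u|}+\sqrt{1-\rho^2}\,|u|, \tag{4.7}$$

$$\operatorname{Re}\psi_\rho(u)\ge c_0\min(u^2,|u|^{1/2}),\qquad \operatorname{Re}\psi_\rho(u)\ge\sqrt{1-\rho^2}\,|u|-1. \tag{4.8}$$

Indeed, let $z$ be the radicand in $\psi_\rho(u)$. Then $|\sqrt z-1|^2\le|z-1|$, which gives (4.7). For (4.8), use $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$ and $|z|^2\ge1+2u^2$.

**Lemma 4.3.** *For a deterministic sequence of fits, $D_n^*\to0$ in each of the following cases:*

(a) *$\kappa$ is bounded and $v\to\infty$;*

(b) *$\kappa$ and $v$ have limits in $(0,\infty)$;*

(c) *$\kappa\to0$, $v$ has a limit in $(0,\infty)$, and $\rho^2\kappa=o(n^{-1/2})$;*

(d) *$\kappa\to\infty$, $\kappa=o(n)$ and $\rho\to0$.*

**Proof.** In cases (a)–(c) the standardized moments of the fit are bounded. Hence

$$(k_1^*-k_1)/\sqrt v,\qquad k_2^*/v-1,\qquad g_1^*-3\rho\sqrt\kappa,\qquad \widehat\kappa^*-\kappa$$

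are all $O_P(n^{-1/2})$.

(a) By (4.8), $|f_n(t)|\le\exp\{-c_0\min(vt^2,\kappa^{-3/4}v^{1/4}|t|^{1/2})\}$, and this also holds for normal fits. The corresponding bound applies to $f_n^*$, and $v^*\ge k_2^*$. So both norms tend to zero.

(b) The fit is a weakly continuous function of the cumulants on $\{k_2>0,\widehat\kappa>0\}$, and it reproduces every nonnormal law of $\mathcal M$ from its cumulants. Along a subsequence on which $\rho$ converges, the two fits thus have the same limit after a shift by $k_1$.

(c) Lyapunov's theorem and the delta method give $\sqrt n(\widehat\kappa^*-\kappa)\xrightarrow{d}\mathcal N(0,8/3)$. The distribution functions converge uniformly, so $1/|\widehat\kappa^*|=O_P(\sqrt n)$, whatever the behaviour of $\sqrt n\kappa$. Since $g_1^{*2}=o_P(n^{-1/2})$, (4.5) yields $v^*/v\to1$. Also $\kappa^*\to0$. Thus both fits have the same normal limit after a shift by $k_1$.

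(d) Here $\tau\to0$ and $n\tau\to\infty$. By (4.3), $k_1^*-k_1=o_P(\ell\tau)$, and $k_j^*/(\ell^j\tau)$ tends to $1,0,3$ for $j=2,3,4$. Hence $\tau^*/\tau\to1$, $\ell^*/\ell\to1$, $\rho^*\to0$ and $\mu^*-\mu=o_P(\ell\tau)$. Along a subsequence, $\ell\tau\to\delta\in[0,\infty]$. If $\delta<\infty$, both $e^{-i\mu t}f_n(t)$ and $e^{-i\mu t}f_n^*(t)$ tend to $e^{-\delta|t|}$. If $\delta=\infty$, both tend to zero for $t\ne0$ by (4.8). □

For $R>4/3$ we supplement (3.2) by

$$\lambda=\frac{S_3}{3S_2r}>0,\qquad M=S_1-\frac{NS_3}{3S_2}.$$

**Lemma 4.4.** *Let a deterministic sequence of cumulants satisfy* (4.2), *with $q_n/\sqrt n\to\infty$, $S_2>0$, $S_3\ne0$ and $R\notin\{4/3,5/3\}$.*

*If $R<4/3$, the fit is eventually normal, $v\to\infty$ and $\|f_n\|\to0$.*

*If $R>4/3$ and $M\neq0$, then*

$$n\tau\to N,\qquad\rho\to r,\qquad\ell/q_n\to\lambda,\qquad n(\mu-a_n)/q_n\to M, \tag{4.9}$$

*and the following statements hold.*

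(a) *If $q_n=o(n)$, then $\|f_n-e_{a_n}\|\to0$ and $\mu-a_n\to0$.*

(b) *Let $q_n/n\to\infty$ and $q_n=o(n^2)$. If $R<5/3$, then $\|f_n-e_\mu\|\to0$ and $|\mu-a_n|\to\infty$. If $R>5/3$, then $\|f_n\|\to0$.*

(c) *If $q_n/n^2\to\infty$, then $\|f_n\|\to0$.*

**Proof.** We have $g_2/g_1^2\to R$ and $k_2\sim S_2q_n^2/n\to\infty$. This gives the first assertion, and (4.9) follows from (3.1) and (4.6). Now $f_n(t)=\exp\{i\mu t-\tau\psi_\rho(\ell t)\}$, with $\tau\asymp1/n$ and $\ell\asymp q_n$. Part (a) follows from (4.7). So does the first case of (b), since there $|\rho|=1$ for all large $n$. The second case of (b), where $|r|<1$, and part (c) follow from (4.8). □

Suppose that $n\tau\to s\in(0,\infty)$ and $\rho\to\rho_0$. The sum of the variables $(X_i^*-\mu)/\ell$ has the law of $Y^\rho_{n\tau}$. Hence Lemma 4.2 shows that

$$\text{the bootstrap cumulants satisfy (4.2) in law, with }(a_n,q_n)=(\mu,\ell). \tag{4.10}$$

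Their limit $S^*$ is formed from $Y^{\rho_0}$ on $[0,s]$ and has a density.

**Lemma 4.5.** *The functions $\pi_0$ and $\pi_1$ are continuous on $(0,\infty)\times[-1,1]$ and even in $\rho$, and $\pi_0>0$. Moreover,*

$$\lim_{s\to\infty}\pi_1(s,1)=1/2,\qquad \pi_0(s,1)>0.1\quad\text{for }21.5\le s\le22.1 .$$

**Proof.** Let $(s_n,\rho_n)\to(s,\rho)$. For $n$ independent copies of $Y^{\rho_n}_{s_n/n}$, Lemma 4.2 gives $P(g_2/g_1^2<4/3)\to\pi_0(s,\rho)$. Since this holds for every such sequence, the limit function is continuous. The same argument applies to $\pi_1$. Evenness holds because $-Y^\rho$ has the law of $Y^{-\rho}$. With positive probability, one jump is so much larger than the root sum of squares of the others that $R^*<4/3$. Hence $\pi_0>0$.

The Lévy measure of $Y^1$ is $\nu(dx)=(2\pi)^{-1/2}x^{-3/2}e^{-x/2}dx$ on $(0,\infty)$. As $s\to\infty$, the vector $(S_2^*,S_3^*,S_4^*)$ satisfies the central limit theorem with mean $s(1,3,15)$ and nonsingular covariance matrix $(s\int x^{i+j}d\nu)_{i,j=2,3,4}$. Thus $\sqrt s(R^*-5/3)$ has a nondegenerate centred normal limit, and $\pi_1(s,1)\to1/2$.

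Now let $21.5\le s\le22.1$, and let $J$ be the largest jump. With $\varphi$ and $\Phi$ the standard normal density and distribution function,

$$\nu(4,\infty)=\varphi(2)-2(1-\Phi(2))>0.00849,$$

so that $P(J>4)>0.166$. Condition on a value $J>4$. The other jumps form a Poisson process with intensity $s\nu$ on $(0,J)$. Put

$$u=5J/12,\qquad \chi(y)=y^2(1-y)(3-y),$$

and let $Z$ be the sum of $\chi(x/u)$ over the jumps $x<u$. Since $u>5/3$, we have $s(2\pi u)^{-1/2}<7$ and $e^{-uy/2}\le1-0.8y+0.32y^2$ for $y\ge0$. Therefore

$$E(Z\mid J)\le7\int_0^1y^{1/2}(1-y)(3-y)(1-0.8y+0.32y^2)\,dy<7\cdot0.511<3.58,$$

$$\operatorname{Var}(Z\mid J)\le7\int_0^1y^{5/2}(1-y)^2(3-y)^2\,dy<7\cdot0.141<1 .$$

By Cantelli's inequality, $P(Z<4.83\mid J)\ge1.25^2/(1+1.25^2)=25/41$.

We have $\chi\le0$ on $[1,3]$ and $\chi(J/u)=-4.8384$. So $Z<4.83$ implies

$$3S_2^*u^{-2}-4S_3^*u^{-3}+S_4^*u^{-4}=\sum_x\chi(x/u)<0 .$$

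The quadratic $3S_2^*u^2-4S_3^*u+S_4^*$ then has a positive discriminant, which means that $R^*<4/3$. Hence $\pi_0(s,1)>0.166\cdot25/41>0.1$. □

**Proof of Theorem 3.1.** In both parts $E|X|<\infty$, and we may assume $EX=0$. Let $m_j=n^{-1}\sum_iX_i^j$. Whenever $m_1=o(\sqrt{m_2})$, which holds almost surely, expansion of the central moments and Minkowski's inequality give

$$k_2\sim m_2,\qquad k_3=m_3+o(m_2^{3/2}),\qquad k_4+3k_2^2\sim m_4 . \tag{4.11}$$

(i) *Step 1: $F$ is not a weak limit of laws in $\mathcal M$.* Suppose that it is. Limits of normal laws belong to $\mathcal M$, so we may take laws of $\mu+\ell Y^\rho_\tau$ with $\rho$ convergent and $\ell\to\ell_0\in[0,\infty]$.

If $\ell_0<\infty$, then $\tau\ell^2$ is bounded by (4.8). The limit is normal when $\ell_0=0$, and has the form $\mu_0+\ell_0Y^{\rho_0}_{\tau_0}$ otherwise. Both contradict $F\notin\mathcal M$.

If $\ell_0=\infty$, then (4.8) shows that $\tau^2\ell$ is bounded, hence $\tau\to0$, and that $\tau\ell\sqrt{1-\rho^2}$ is bounded. It follows that $|c(t)|=\exp\{-\operatorname{Re}\sqrt{\delta^2t^2-2ibt}\}$ for some real $\delta$ and $b$. This function is either identically one or not differentiable at zero. Neither is possible for a nondegenerate law with a finite mean.

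Thus $D_n$ is bounded away from zero. By Lemma 4.1 it remains to show that, after passing to subsequences, one of the cases of Lemma 4.3 applies. Note that almost surely $v\ge k_2$ is eventually bounded away from zero.

*Step 2: $EX^4<\infty$.* Here $\widehat\kappa$ converges almost surely to a finite number $\kappa_0$. If $\kappa_0>0$, case (b) applies. If $\kappa_0<0$, the fit is eventually normal and (c) applies.

Let $\kappa_0=0$. If $EX^3\ne0$, then (4.5) gives (a) along the indices with $\widehat\kappa\ne0$, and (c) applies along the others. If $EX^3=0$, the Marcinkiewicz–Zygmund strong law with exponent $4/3$, applied to $X^3$ and $X$, gives $g_1=o(n^{-1/4})$. Since $9\rho^2\kappa\le g_1^2$, either (a) or (c) applies along a subsequence.

*Step 3: $EX^4=\infty$.* Put $\bar m_3=n^{-1}\sum_i|X_i|^3$ and $L=\sqrt{m_4/m_2}$. Then $L\le\max_i|X_i|$. Also $L\to\infty$ almost surely, since $m_4\to\infty$ and $L^2\ge\sqrt{m_4}$. We claim that

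$$\bar m_3^2=o_P(m_2m_4),\qquad m_4=o_P(nm_2^2). \tag{4.12}$$

Let $G_n$ be the empirical version of $G$. For $0<\epsilon<1$, splitting at $\epsilon L$ and $L/\epsilon$ gives

$$\bar m_3\le2\epsilon Lm_2+(L/\epsilon)^3G_n(\epsilon L).$$

By the linear bounds for the empirical distribution function [15, Chapter 10], both $\sup_xG_n(x)/G(x)$ and $\sup_{x<\max_i|X_i|}G(x)/G_n(x)$ are $O_P(1)$. The first bound and $F\in\mathrm{DAN}$ yield $L^2G_n(\epsilon L)=o_P(H(L))$. The second yields

$$H(L)=\int_0^L2xG(x)\,dx=O_P(m_2).$$

Since $\epsilon$ is arbitrary, $\bar m_3=o_P(Lm_2)$, which is the first part of (4.12). The second part follows from $m_4^2\le\bar m_3^2\max_iX_i^2\le nm_2\bar m_3^2$.

Pass to a subsequence along which (4.12) holds almost surely. If $g_2\to\infty$, then (4.11) and (4.12) give $g_1^2=o(g_2)$ and $g_2=o(n)$, so case (d) applies. If $g_2$ is bounded, then $\kappa$ is bounded and $m_4\to\infty$ forces $k_2\to\infty$, so case (a) applies.

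(ii) Put $Q(x)=H(x)/x^2$. We first show that, for some $\eta>0$ and arbitrarily large $x$,

$$G(x)-G(2x)\ge\eta Q(x). \tag{4.13}$$

The argument is of a kind familiar from the theory of partial attraction. Suppose that $G(x)-G(2x)=o(Q(x))$. Since $F\notin\mathrm{DAN}$, there is a $K\ge2$ with $Q(x)\le KG(x)$ for arbitrarily large $x$. For any such $x$ that is large enough, $G(2x)\ge3G(x)/4$ and

$$Q(2x)\le\tfrac14Q(x)+\tfrac34G(x)\le\tfrac{K+3}{3}G(2x)\le KG(2x).$$

By induction $G(2^jx)\ge(3/4)^jG(x)$ for all $j$, which contradicts $E|X|<\infty$.

Let $x\to\infty$ through values satisfying (4.13), and put $n=\lceil1/Q(x)\rceil$. Since $E|X|<\infty$ and $EX^2=\infty$, we have $x=o(n)$ and $x^2/n\to\infty$. Also $nG(x)\le1+o(1)$ and $n(G(x)-G(2x))\ge\eta$. By the Poisson approximation, with probability bounded away from zero at least twelve of the $|X_i|$ lie in $(x,2x]$ and none exceeds $2x$. Apply Markov's inequality to $\sum_i\min(X_i^2,4x^2)$, whose mean is $O(x^2)$. For a suitable constant $C$, the event

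$$\max_i|X_i|\le2x,\qquad 12x^2\le nm_2\le Cx^2,\qquad nm_4\ge12x^4$$

then has probability bounded away from zero.

This event depends only on the moduli. Given them, the signs are independent and uniform, so on this event the conditional mean of $m_3^2$ is

$$m_6/n\le4x^2m_4/n\le m_2m_4/3 .$$

Hence $m_3^2\le m_2m_4/2$ with conditional probability at least $1/3$. We may also require $|m_1|\le\epsilon_n$, for some $\epsilon_n\to0$. The resulting events $A_n$ satisfy $\liminf P(A_n)>0$ along our sequence.

Uniformly on $A_n$, (4.11) gives $g_2\asymp n$ and $g_1^2\le(1/2+o(1))g_2$. Therefore $n\tau$ stays in a compact interval $I\subset(0,\infty)$, $\ell\asymp x$ and $\mu\to0$. By (4.7), $\|f_n-1\|\to0$, so $D_n\to\|c-1\|<1$.

Let $\gamma_0$ be the minimum of $\pi_0$ on $I\times[-1,1]$, which is positive by Lemma 4.5. Apply (4.10) and the first assertion of Lemma 4.4 along subsequences on which $(n\tau,\rho)$ converges. For every $\epsilon>0$ this gives

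$$P^*(D_n^*>1-\epsilon)\ge\gamma_0-o(1)\quad\text{uniformly on }A_n.$$

If $\gamma<\gamma_0$, Lemma 4.1 shows that $P(A_n,\ T_n>t_\gamma^*)\to0$. □

**Proof of Theorem 3.2.** Represent the cumulants so that (4.2) holds almost surely, and fix an outcome to which Lemma 4.4 applies. If $R<4/3$, then $D_n\to\|c\|>0$, and $D_n^*\to0$ by Lemma 4.3(a).

Let $R>4/3$. By (4.9) and (4.10), Lemma 4.4 also applies to the bootstrap sample, whose scale $\ell\sim\lambda q_n$ lies in the same range as $q_n$. The limit $R^*$ is formed from $Y^r$ on $[0,N]$.

If $1<\alpha<2$, part (a) of that lemma gives

$$D_n\to\|c-e_{EX}\|>0,\qquad D_n^*\xrightarrow{d}I(R^*<4/3).$$

If $1/2<\alpha<1$, part (b) and (4.1) give

$$D_n^2\to I(R<5/3)+\|c\|^2,\qquad D_n^{*2}\xrightarrow{d}I(R<5/3)+I(4/3<R^*<5/3).$$

If $\alpha<1/2$, part (c) gives $D_n\to\|c\|$ and $D_n^*\to0$.

Consequently, for almost every outcome and all small $\epsilon>0$, the two probabilities $P^*(D_n^*>D_n\pm\epsilon)$ have a common limit. It is $W_0$ in the first case of (i), $W_1$ in (ii), and zero in the remaining cases. The assertions follow from Lemma 4.1 and Fatou's lemma on letting $\epsilon\downarrow0$. □

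**Proof of Proposition 3.1.** Take any finite configuration of nonzero points whose signs are permitted by $p$. Its power sums of orders $2,3,4$ form a point of the support of $(S_2,S_3,S_4)$. Indeed, with positive probability the Poisson points of modulus greater than $\epsilon$ approximate the configuration. The other points are independent of these, and their contribution tends to zero in probability as $\epsilon\downarrow0$. If $X$ is symmetric about zero, there is no drift or compensating term, and the same holds with $S_1$ included.

(i) For the configuration $\{1,-y\}$,

$$R=\frac{(1+y^2)(1+y^4)}{(1-y^3)^2}.$$

This is less than $5/3$ at $y=0.48$ and greater than $5/3$ at $y=0.5$. At an intermediate value with $R=5/3$, we have $r=1$ and

$$N=\frac{15(1+y^2)^2}{1+y^4}\in(21.5,22.1).$$

By Lemma 4.5 and the continuity of (3.2), $P(W_0>0.1)>0$. Now apply Theorem 3.2(i).

(ii) By reflection we may assume $p>0$. Take one point at $1$ and 64 points at $y\in[1/4,1]$. The ratio $R$ equals $25/16$ at $y=1/4$ and $1$ at $y=1$. So we can choose $y$ with $R-4/3$ positive and arbitrarily small. Then $r=1$, and $N\ge9/(3R-4)$ because $S_3^2\le S_2^3$. By Lemma 4.5 we can arrange that $\pi_1(N,1)>\gamma$. Thus $P(W_1>\gamma)>0$, and Theorem 3.2(ii) applies.

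(iii) We may assume symmetry about zero. Let $S^0\in\mathbb R^4$ be the vector of power sums of a configuration as in (ii). By taking its $N$ large enough we also have $M\ne0$. Let $E_K$ be the open set of vectors with $S_2,S_3>0$ and

$$4/3<R<5/3,\qquad 1/K<\lambda<K,\qquad N^2\lambda<K,\qquad |M|>1/K .$$

Let $S^*$ be formed from $Y^1$ on $[0,s]$. Then $P(S^*\in E_K)\uparrow\pi_1(s,1)$ as $K\to\infty$, and the law of $S^*$ is weakly continuous in $s$. We can therefore choose $K$, $\epsilon>0$ and an open neighbourhood $O\subset E_K$ of $S^0$ such that $P(S^*\in E_K)>\gamma+2\epsilon$ whenever $s$ is a value of $N$ on $O$.

For every $h>0$, the event $\{(S_j/h^j)_{j\le4}\in O\}$ has positive probability, as is seen by scaling the configuration. On this event apply (4.9) with $hq_n$ in place of $q_n$, and then (4.10). For large $n$, with $P^*$-probability at least $\gamma+\epsilon$, we have $\rho=\rho^*=1$ and

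$$\max(\tau^2\ell,\ \tau^{*2}\ell^*)\le\frac{K^2hq_n}{n^2},\qquad \min(|\mu|,\ |\mu^*-\mu|)\ge\frac{hq_n}{K^2n}.$$

Here $q_n$ is asymptotic to a positive multiple of $n^{1/\alpha}$. Choose $h$ small if $\alpha=1/2$ and large if $\alpha=1$. For large $n$, the first bound is then as small and the second as large as we wish.

By (4.7), $|f_n(t)-e_\mu(t)|\le\sqrt{2\tau^2\ell|t|}$, and similarly for $f_n^*$. In view of (4.1), $D_n^2$ is thus arbitrarily close to $1+\|c\|^2<2$, while $D_n^{*2}$ is arbitrarily close to $2$ with $P^*$-probability at least $\gamma+\epsilon$. Lemma 4.1 and Fatou's lemma show that the acceptance probability has a positive lower limit. □

## References

[1] D. Dobler, B. Ebner, Is the Gompertz family a good fit to your data?, arXiv:2302.01639, 2023.

[2] A. Leucht, M.H. Neumann, Consistency of general bootstrap methods for degenerate U-type and V-type statistics, J. Multivariate Anal. 100 (2009) 1622–1633.

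[3] R. Cont, Empirical properties of asset returns: stylized facts and statistical issues, Quant. Finance 1 (2001) 223–236.

[4] B. Mandelbrot, The variation of certain speculative prices, J. Business 36 (1963) 394–419.

[5] S. Csörgő, Consistency of some tests for multivariate normality, Metrika 36 (1989) 107–116.

[6] N. Henze, M.D. Jiménez-Gamero, S.G. Meintanis, Characterizations of multinormality and corresponding tests of fit, including for GARCH models, Econom. Theory 35 (2019) 510–546.

[7] K.B. Athreya, Bootstrap of the mean in the infinite variance case, Ann. Statist. 15 (1987) 724–731.

[8] E. Giné, J. Zinn, Necessary conditions for the bootstrap of the mean, Ann. Statist. 17 (1989) 684–691.

[9] R. LePage, M. Woodroofe, J. Zinn, Convergence to a stable distribution via order statistics, Ann. Probab. 9 (1981) 624–632.

[10] J.E. Cohen, R.A. Davis, G. Samorodnitsky, Heavy-tailed distributions, correlations, kurtosis and Taylor's law of fluctuation scaling, Proc. R. Soc. A 476 (2020) 20200610.

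[11] A. Derumigny, M. Galanis, W. Schipper, A. van der Vaart, Bootstrapping not under the null?, arXiv:2512.10546, 2025.

[12] R.M. Blumenthal, R.K. Getoor, Sample functions of stochastic processes with stationary independent increments, J. Math. Mech. 10 (1961) 493–516.

[13] K. Fragiadakis, D. Karlis, S.G. Meintanis, Tests of fit for normal inverse Gaussian distributions, Stat. Methodol. 6 (2009) 553–564.

[14] O. Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, New York, 2002.

[15] G.R. Shorack, J.A. Wellner, Empirical Processes with Applications to Statistics, Wiley, New York, 1986.
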